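\documentclass[11pt]{article}
\usepackage{a4wide,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{proof}{\begin{trivlist}\item{\bf Proof:}}{\hfill QED\end{trivlist}}
\newcommand{\lap}{\mathbin{\trianglelefteq}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Reducing Noisy Evidence in Time-Stamped Claim Logic:\\
A Classification of Trust Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to determine which trust relations allow an analyst to discard all but a bounded amount of the evidence about a time-stamped claim. We consider finite sets of conditional claims with boundedly many premises each, whose sources are partially ordered by trust, and we evaluate them by the acceptance rule of Time-Stamped Claim Logic. Assuming that every premise is subject to some noise, we ask for a subset that gives the same verdict with probability $1-\varepsilon$. We prove that a class of trust orders admits such subsets, of size independent of the amount of evidence, exactly when it omits the following pattern for some $k$: there are $k$ incomparable sources, each with $j$ superiors that it shares with none of the others. Here $j=k$ if each source supplies boundedly many pieces of evidence, $j=1$ if it may supply any number, and $j=0$ if the subset must remain valid when sources, evidence and trust judgments are added later. In each positive case the size is polylogarithmic in $1/\varepsilon$, and for $j=1$ we find the exact worst-case exponent.
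\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to determine when a large body of conflicting evidence can be replaced by a small part of it. The question comes from Time-Stamped Claim Logic, which Rasga, Sernadas, Karafili and Vigan\`o~\cite{rskv} introduced for the attribution of cyber-attacks. In that logic, sources make claims, possibly conditional on premises, and an analyst orders the sources by trust. A claim is accepted when somebody makes it and every objection is overruled by a more trusted source. A central motivation of~\cite{rskv} is that trust should cut down the evidence that the analyst has to examine. That paper proves soundness and completeness of a calculus, but gives no bound on how much evidence must be kept.

We show that the answer depends on the shape of the trust relation, and we identify exactly the shapes for which a bound exists. The analyst selects some of the evidence about a claim before knowing which premises are true. The selection must give the same verdict as the whole, except with probability $\varepsilon$. We make two assumptions, neither of which can be dropped even for a single source. Each piece of evidence has at most $w$ premises, and each possible status of a premise has probability at least $\delta$, given the others. The premises may be correlated, their distribution may be unknown, and an attacker may choose whatever chance leaves undetermined.

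Call a \emph{$(k,j)$-forest} a set of $k$ incomparable sources, each of which has $j$ more trusted sources that are above none of the other $k-1$. Our main result, Theorem~\ref{thm:main}, concerns an arbitrary class of finite trust orders. Under the two assumptions, it says when the evidence can be reduced to a size that is independent of the numbers of sources, pieces and possible premises:
\begin{enumerate}
\item If each source supplies boundedly many pieces, this is possible if and only if the class omits the $(k,k)$-forests for some $k$.
\item If a source may supply any number of pieces, it is possible if and only if the class omits the $(k,1)$-forests for some $k$.
\item If the selection must survive later additions of sources, evidence and trust judgments, it is possible if and only if the class omits the $(k,0)$-forests for some $k$.
\end{enumerate}
There is no intermediate behaviour. Either polylogarithmically many pieces in $1/\varepsilon$ suffice, or no bound exists even for $w=1$ and $\varepsilon=1/5$. In the second case, for the orders without a $(\nu+1,1)$-forest, the worst-case size is $\Theta(\log^{W}(1/\varepsilon))$ when $\nu$, $w$ and $\delta$ are fixed, where $W=w$ for $\nu\le1$ and $W=(\nu+1)w$ for $\nu\ge2$.

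When trust is a linear order, the evidence is a decision list, and for uniformly random premises a bound follows from the compression theorem of Lovett, Wu and Zhang~\cite{lwz}. Our main task is to find out when a partial order can be simulated by a list of short conditions. The hardest case is the first one, where there need not be any small set of pieces that overrules all the objections.

The paper is organized as follows. Section~\ref{sec:language} describes the evidence, and Section~\ref{sec:semantics} defines verdicts and reductions. Section~\ref{sec:suff} shows that the three conditions are sufficient, and Section~\ref{sec:nec} that they are necessary. Section~\ref{sec:case} applies the classification to concrete trust relations. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conc} lists open questions.

\section{The Language of Dossiers}\label{sec:language}

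In this section, we describe the evidence to be reduced. As in~\cite{rskv}, a \emph{claim} has the form $t\cdot p$ (the event $p$ occurred at time $t$) or ${-}(t\cdot p)$, and ${-}{-}\phi$ stands for $\phi$. We begin with the premises.

\begin{definition}\em
Fix a finite set of \emph{questions}. Each question has its own finite set of at least two \emph{answers}, which are mutually exclusive and exhaustive. A \emph{record} is a set of answers containing at most one answer to each question. A \emph{situation} is a record that answers every question. \done
\end{definition}

The simplest question is a \emph{binary} one, with the positive answer $t\cdot q$ and the negative answer ${-}(t\cdot q)$. A third answer may express that neither has been established. The answers may also be the possible dates of an event.

\begin{definition}\em
A \emph{trust order} is a finite partially ordered set $(A,\lap)$ of \emph{sources}. We write $a\lhd b$ when $a\lap b$ and $a\neq b$. A \emph{piece of evidence} on a subject $p$ is an assertion
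$$a::(T\,/\,\psi),$$
where $a\in A$, the set $T$ of \emph{premises} is a record, and the \emph{conclusion} $\psi$ is a claim about $p$. A \emph{dossier} over $(A,\lap)$ is a finite set $\Gamma$ of such pieces. Its \emph{width} is the largest number of premises of a piece. \done
\end{definition}

These are the derived evidence assertions of~\cite{rskv}, and $T=\emptyset$ gives the plain statement $a:\psi$. The semantics of~\cite{rskv} allows preorders, but requires equally trusted agents to agree, so we merge such agents into one source. We likewise identify equivalent time points. That semantics also requires a source stating $t\cdot p$ to state ${-}(t'\cdot p)$ for every other time $t'$, which explains the next definition.

\begin{definition}\em
A piece \emph{supports} $t\cdot p$ if that is its conclusion. It \emph{supports} ${-}(t\cdot p)$ if its conclusion is ${-}(t\cdot p)$, or $t'\cdot p$ with $t'\ne t$.

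Fix a claim $\phi$ about $p$. The \emph{supporters} in $\Gamma$ are the pieces that support $\phi$, and the \emph{opponents} are those that support ${-}\phi$. A supporter from source $b$ \emph{defeats} an opponent from source $a$ if $a\lhd b$. We write $N(o)$ for the set of supporters that defeat $o$, and say that $o$ \emph{escapes} a set $B$ of supporters if $N(o)\cap B=\emptyset$. \done
\end{definition}

The claim $\phi$ is fixed from now on. Pieces that are neither supporters nor opponents play no role.

\begin{example}\em\label{ex:one}
Let $\phi$ say that an intrusion took place at time $t$. Suppose that $a_1\lhd a_2\lhd a_3$, that $a_4$ is incomparable with these sources, and that the dossier consists of
$$
\begin{array}{ll}
a_1::(t\cdot\mathrm{malware}\,/\,\phi), & a_2::(t\cdot\mathrm{drill}\,/\,{-}\phi),\\[1mm]
a_3::(t\cdot\mathrm{malware},\,t\cdot\mathrm{backdoor}\,/\,\phi),\qquad & a_4::(t\cdot\mathrm{offline}\,/\,{-}\phi).
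\end{array}
$$
The piece of $a_3$ defeats that of $a_2$. Nothing defeats the piece of $a_4$. \done
\end{example}

\section{The Semantics of Reduction}\label{sec:semantics}

In this section, we define the verdict of a dossier and what it means to preserve it.

\begin{definition}\em
A piece is \emph{active} in a situation $x$ if its premises belong to $x$. A dossier \emph{accepts} $\phi$ in $x$ if it has an active supporter, and each of its active opponents is defeated by one of its active supporters. Two dossiers \emph{agree} in $x$ if both accept $\phi$ in $x$ or neither does. \done
\end{definition}

Thus the dossier of Example~\ref{ex:one} accepts $\phi$ when there was malware, the system was not offline, and there was either a backdoor or no drill.

This is the acceptance rule of~\cite{rskv}, applied to the sources and statements on file. Indeed, suppose that no source has active pieces supporting opposite claims. Then $\Gamma$ and $x$ generate an interpretation structure for $p$ whose agents are the sources, and in which a source states exactly the claims supported by its active pieces. Recall that $a:\boxdot\phi$ holds when no agent at least as trusted as $a$ states ${-}\phi$. The claim $\phi$ is satisfied when
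\begin{itemize}
\item[(i)] no agent $b$ satisfies both $b:{-}\phi$ and $b:\boxdot{-}\phi$, and
\item[(ii)] some agent $a$ satisfies both $a:\phi$ and $a:\boxdot\phi$.
\end{itemize}

\begin{prop}
The generated structure satisfies $\phi$ if and only if $\Gamma$ accepts $\phi$ in $x$.
\end{prop}
\begin{proof}
Since no source states both $\phi$ and ${-}\phi$, condition (i) says that every active opponent is defeated by an active supporter. Condition (ii) gives an active supporter. Conversely, suppose that (i) holds and let $a$ be maximal among the sources stating $\phi$. If a source at least as trusted as $a$ stated ${-}\phi$, then (i) would contradict maximality. So $a$ witnesses (ii).
\end{proof}

Our upper bounds hold whether or not sources contradict themselves. In the dossiers used for the lower bounds, they never do. Throughout, $0<\delta\le1/2$, $0<\varepsilon<1$ and $w\ge1$.

\begin{definition}\em
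A random record $R$ is \emph{$\delta$-noisy} if every answer to every question belongs to $R$ with probability at least $\delta$, conditionally on any possible outcome of $R$ on the other questions.

A subset $\Gamma'\subseteq\Gamma$ is a \emph{$(\delta,\varepsilon)$-reduction} of $\Gamma$ if, for every $\delta$-noisy $R$, the following holds with probability at least $1-\varepsilon$:
\begin{equation}\label{eq:agree}
\Gamma \text{ and } \Gamma' \text{ agree in every situation } x\supseteq R.
\end{equation}
The reduction is \emph{durable} if~(\ref{eq:agree}) can be strengthened as follows: for every trust order obtained by adding sources and comparisons, and every dossier $\Theta$ over it, $\Gamma\cup\Theta$ and $\Gamma'\cup\Theta$ agree in every situation $x\supseteq R$. \done
\end{definition}

For binary questions, a uniformly random situation is $\delta$-noisy for every $\delta\le1/2$. So is an arbitrary random situation after each answer has been reversed independently with probability $\delta$. The record $R$ may also answer each question only with probability $2\delta$, by a fair coin. Condition~(\ref{eq:agree}) then allows an attacker to see $R$ and forge all the other answers. One subset $\Gamma'$ has to work in all these cases.

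Both noise and bounded width are needed, even with a single source. If the source supports $\phi$ from each of $n$ positive answers separately, then no piece can be dropped without changing some verdict. If it has one supporter for each situation of odd parity on $n$ binary questions, then every reduction has at least $(1/2-\varepsilon)2^n$ pieces.

We now define the patterns that obstruct reduction.

\begin{definition}\em
A \emph{$(k,j)$-forest} in a trust order consists of distinct, pairwise incomparable sources $a_1,\dots,a_k$, the \emph{centres}, and sets $Z_1,\dots,Z_k$ of $j$ sources each, the \emph{leaves}, such that for every $b\in Z_i$ we have $a_l\lhd b$ if and only if $l=i$.

For $j\ge1$, a \emph{$(k,j)$-forest of pieces} consists of opponents $o_1,\dots,o_k$, the centres, and sets $Z_1,\dots,Z_k$ of $j$ supporters each, the leaves, such that $Z_i\subseteq N(o_i)$ and $Z_i\cap N(o_l)=\emptyset$ for $l\ne i$. \done
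\end{definition}

The centres of a forest of pieces have distinct and incomparable sources, because otherwise one set $N(o_i)$ would include another. Hence a $(k,1)$-forest of pieces yields a $(k,1)$-forest in the trust order. If each source supplies at most $c$ pieces, then a $(ck,ck)$-forest of pieces yields a $(k,k)$-forest in the trust order.

\section{Sufficiency}\label{sec:suff}

In this section, we construct reductions when forests are omitted. We first state a result about lists. It is a variant, for noisy records, of the compression theorem of~\cite{lwz}, and is proved in Appendix~\ref{app}. For $W\ge1$, let
$$
M(W,\delta,\varepsilon)=\left(\frac7\delta\left(\ln\frac2\delta+\frac1W\ln\frac1\varepsilon\right)\right)^{W}.
$$

\begin{prop}\label{prop:list}
Let $T_1,\dots,T_L$ be records of size at most $W$. There is a set $J$ of at most $M(W,\delta,\varepsilon)$ indices such that, for every $\delta$-noisy $R$, the following holds with probability at least $1-\varepsilon$: whenever a situation $x\supseteq R$ includes some $T_i$, the least such $i$ is in $J$.
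\end{prop}

\subsection{Durable Reductions}

Orders without large antichains can be split into lists directly.

\begin{prop}\label{prop:durable}
Let $d\ge1$. A dossier of width at most $w$ over a trust order without a $(d+1,0)$-forest has a durable $(\delta,\varepsilon)$-reduction with at most $2d\,M(w,\delta,\varepsilon/(2d))$ pieces.
\end{prop}
\begin{proof}
By Dilworth's theorem~\cite{dil}, the sources can be partitioned into at most $d$ chains. For each chain, list its supporters from the most to the least trusted, and do the same for its opponents. Apply Proposition~\ref{prop:list} with error $\varepsilon/(2d)$ to the premise sets in each list, and let $\Gamma'$ consist of the selected pieces.

With probability at least $1-\varepsilon$, the following holds in every $x\supseteq R$: for each active supporter in $\Gamma$ there is an active supporter in $\Gamma'$ whose source is at least as trusted, and likewise for opponents. This remains true in any extension of the order. If $\Gamma\cup\Theta$ accepts $\phi$, then so does $\Gamma'\cup\Theta$, because each discarded active supporter has a replacement. If $\Gamma'\cup\Theta$ accepts $\phi$, then so does $\Gamma\cup\Theta$, because a supporter that defeats the replacement of a discarded opponent also defeats that opponent.
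\end{proof}

\subsection{Schedules}

For the other two cases we list sets of supporters instead of single pieces.

\begin{definition}\em
An \emph{$(m,r)$-schedule} for a dossier consists of a list $B_1,B_2,\dots$ of non-empty sets of at most $m$ supporters and, for each $i$ and each opponent $o$ escaping $B_i$, a set $E_i(o)\subseteq N(o)$ of at most $r$ \emph{exceptions}. We require that every non-empty set $F$ of supporters includes some $B_i$ and that, for the least such $i$,
$$N(o)\cap F\subseteq E_i(o)\quad\text{for every $o$ escaping }B_i.$$
\done
\end{definition}

So, once the first active set $B_i$ is known, the fate of each opponent depends on at most $r$ further supporters. The notion does not involve the premises.

\begin{prop}\label{prop:schedule}
A dossier $\Gamma$ of width at most $w$ with an $(m,r)$-schedule has a $(\delta,\varepsilon)$-reduction $\Gamma'$ with at most $(m+1)M+rM^2$ pieces, where $M=M((m+1)w+r,\delta,\varepsilon)$. If $r=0$, then every set between $\Gamma'$ and $\Gamma$ is also a $(\delta,\varepsilon)$-reduction.
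\end{prop}
\begin{proof}
We form a list of records with one block for each $B_i$, in the order of the schedule. Block $i$ begins with the entries of the opponents $o$ that escape $B_i$. An entry of $o$ consists of the premises of $o$, the premises of all members of $B_i$, and, for each $s\in E_i(o)$, one answer that contradicts a premise of $s$. There is an entry for each choice of these answers. The block ends with a closing entry, which consists of the premises of the members of $B_i$. Entries that are not records are omitted. Each entry has at most $(m+1)w+r$ elements.

Let $J$ be given by Proposition~\ref{prop:list}. Call a block or an opponent \emph{selected} if it has an entry with index in $J$. Let $\Gamma'$ contain the selected opponents, the sets $B_i$ of the selected blocks, and the sets $E_i(o)$ for every selected block $i$ and every selected $o$ escaping $B_i$. Its size is as stated.

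Suppose that $R$ satisfies the conclusion of Proposition~\ref{prop:list}, and let $x\supseteq R$ be a situation. If no supporter is active, then neither dossier accepts $\phi$. Otherwise, let $i$ be least such that all members of $B_i$ are active. Then $x$ includes the closing entry of block $i$ and no entry of an earlier block. So the first entry included in $x$ lies in block $i$, and its index is in $J$.

If it is an entry of an opponent $o$, then $o$ is active and belongs to $\Gamma'$. Any active supporter defeating $o$ would lie in $E_i(o)$, but all members of $E_i(o)$ are inactive. So neither dossier accepts $\phi$.

If it is the closing entry, then each active opponent $o$ escaping $B_i$ has an active exception. Otherwise $x$, which answers every question, would include an entry of $o$ in block $i$. So $\Gamma$ accepts $\phi$. The dossier $\Gamma'$ includes $B_i$, and includes $E_i(o)$ for each of its opponents that escapes $B_i$. So it accepts $\phi$ too.

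When $r=0$, both arguments apply to every set between $\Gamma'$ and $\Gamma$.
\end{proof}

\subsection{Sources with Many Pieces}

For an integer $\nu\ge0$, put $W_\nu=w$ if $\nu\le1$ and $W_\nu=(\nu+1)w$ if $\nu\ge2$.

\begin{prop}\label{prop:many}
A dossier $\Gamma$ of width at most $w$ over a trust order without a $(\nu+1,1)$-forest has a $(\delta,\varepsilon)$-reduction $\Gamma'$ with at most $(\nu+1)M(W_\nu,\delta,\varepsilon)$ pieces. Every set between $\Gamma'$ and $\Gamma$ is also a $(\delta,\varepsilon)$-reduction.
\end{prop}
\begin{proof}
Let $\nu\ge2$. List all non-empty sets of at most $\nu$ supporters, in non-increasing order of the number of opponents they defeat. Given a non-empty set $F$ of supporters, take a minimal non-empty $B\subseteq F$ that defeats the same opponents as $F$. If $|B|\ge2$, each member of $B$ defeats an opponent that no other member defeats. This gives a $(|B|,1)$-forest of pieces, so $|B|\le\nu$. Hence the first listed subset of $F$ defeats the same opponents as $F$. The list is therefore a $(\nu,0)$-schedule, and Proposition~\ref{prop:schedule} applies.

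Let $\nu\le1$. As there is no $(2,1)$-forest of pieces, the sets of opponents defeated by the individual supporters are nested. List the supporters from the largest such set to the smallest. Insert each opponent after the last supporter that defeats it and before the next supporter, or at the front if nothing defeats it. Now a supporter defeats an opponent exactly when it precedes it. So a subset of $\Gamma$ accepts $\phi$ exactly when its first active piece exists and is a supporter. Apply Proposition~\ref{prop:list} to the premise sets in this list.
\end{proof}

The last assertion of the proposition allows us to treat $h$ claims at once, each with a trust order satisfying the hypothesis. The union of their reductions for error $\varepsilon/h$ has $O(h\log^{W_\nu}h)$ pieces when the other parameters are fixed. With probability at least $1-\varepsilon$, it preserves all $h$ verdicts in all situations extending $R$. In particular, verdicts may be fed back as answers to the questions that $R$ leaves open.

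\subsection{Sources with Few Pieces}

We now assume only that $(k,k)$-forests are omitted. The preceding argument fails, since arbitrarily many opponents may each need a different supporter. The next proposition takes its place.

A \emph{complex} is a non-empty family $\Delta$ of sets of supporters, called \emph{faces}, that is closed under subsets. For a face $B$, let
$$\link_\Delta(B)=\{s\notin B : B\cup\{s\}\in\Delta\}.$$

\begin{prop}\label{prop:core}
Suppose that there is no $(n,n)$-forest of pieces. Then every complex $\Delta$ has a face $B$ with $|B|\le2^{n+1}n^4$ such that
$$|N(o)\cap\link_\Delta(B)|<n\quad\text{for every opponent $o$ escaping }B.$$
\end{prop}
\begin{proof}
We first bound the number of defeaters that an opponent has within a single face, and then the number that it has in the whole link.

\smallskip\noindent
\emph{Step 1.} Put $j_d=2^{n-d}n$ for $1\le d\le n$. We construct faces $\emptyset=C_n\subseteq C_{n-1}\subseteq\dots\subseteq C_1$ with the following property:
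\begin{quote}
$(P_d)$\quad There is no $(d,j_d)$-forest of pieces whose centres escape $C_d$ and whose leaves, together with $C_d$, form a face.
\end{quote}
Property $(P_n)$ holds by hypothesis. Suppose that $d\ge2$ and that $(P_d)$ holds, and write $j=j_d$. For a set $Y$ of supporters, let
$$H(Y)=\{o : o\text{ escapes }C_d\text{ and }|N(o)\cap Y|\ge j\}.$$
Among the sets $Y$ with $|Y|\le2j(d-1)$ and $C_d\cup Y\in\Delta$, choose one that maximizes $|H(Y)|$. Put $C_{d-1}=C_d\cup Y$.

Suppose that $(P_{d-1})$ fails, as witnessed by centres $o_1,\dots,o_{d-1}$ and sets $Z_1,\dots,Z_{d-1}$ of $2j$ leaves each. Let $Z$ be the union of these sets. Then $|Z|=2j(d-1)$ and $C_d\cup Y\cup Z\in\Delta$, so $Z$ was a candidate in the choice of $Y$.

Take any $o\in H(Y)$, and assume that every $Z_i$ has $j$ elements outside $N(o)$. Use these as the leaves of $o_i$, and use $j$ elements of $N(o)\cap Y$ as the leaves of $o$. The latter defeat no $o_i$, because each $o_i$ escapes $Y$. We obtain a $(d,j)$-forest of pieces that contradicts $(P_d)$. So some $Z_i$ has more than $j$ elements in $N(o)$, and $o\in H(Z)$.

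Thus $H(Y)\subseteq H(Z)$. Moreover, $o_1\in H(Z)\setminus H(Y)$. This contradicts the choice of $Y$, and so $(P_{d-1})$ holds.

Let $C=C_1$ and $K=j_1=2^{n-1}n$, and let $O$ be the set of opponents escaping $C$. We have $|C|\le\sum_{d=2}^n2j_d(d-1)\le2^nn^2$, and $(P_1)$ gives
\begin{equation}\label{eq:face}
|N(o)\cap F|<K\quad\text{for every $o\in O$ and every face }F\supseteq C.
\end{equation}

\smallskip\noindent
\emph{Step 2.} We show that some face $B\supseteq C$ with $|B\setminus C|\le Kn^3$ satisfies $|N(o)\cap\link_\Delta(B)|<n$ for all $o\in O$. This suffices, because every opponent escaping $B$ is in $O$, and $2^nn^2+Kn^3\le2^{n+1}n^4$.

Suppose that there is no such face. A \emph{star} is a pair $(o,Z)$ with $o\in O$, $Z\subseteq N(o)$ and $|Z|=n$. It \emph{hits} an opponent $o'\in O$ if $Z\cap N(o')\ne\emptyset$.

Let $\pi$ be any probability distribution on $O$, and give each supporter $s$ the weight $\pi(\{o\in O:s\in N(o)\})$. By~(\ref{eq:face}), every face including $C$ has total weight less than $K$. Starting from $C$, add an element of the current link with weight at least $n^{-3}$, for as long as there is one. This stops after fewer than $Kn^3$ steps, at a face whose link has only elements of weight less than $n^{-3}$. By our supposition, some $o\in O$ has $n$ defeaters in that link. They form a star that hits a $\pi$-random opponent with probability at most $n^{-2}$.

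Since $\pi$ was arbitrary, the minimax theorem for finite zero-sum games gives a distribution on stars that hits each fixed $o'\in O$ with probability at most $n^{-2}$. Draw $n$ independent stars $(o_i,Z_i)$ from it. The expected number of pairs $(i,l)$ with $i\ne l$ such that the $i$th star hits $o_l$ is at most $n(n-1)/n^2<1$. So for some outcome there is no such pair. That outcome is an $(n,n)$-forest of pieces, a contradiction.
\end{proof}

Applying this repeatedly, to smaller and smaller complexes, produces a schedule.

\begin{prop}\label{prop:few}
Let $\Gamma$ be a dossier of width at most $w$, with at most $c$ pieces per source, over a trust order without a $(k,k)$-forest. Put $n=ck$, $m=2^{n+1}n^4$ and $M=M((m+1)w+n,\delta,\varepsilon)$. Then $\Gamma$ has a $(\delta,\varepsilon)$-reduction with at most $(m+1)M+nM^2$ pieces.
\end{prop}
\begin{proof}
There is no $(n,n)$-forest of pieces. Having chosen non-empty sets $B_1,\dots,B_{i-1}$, let $\Delta_i$ be the complex of all sets of supporters that include none of them. Stop if $\Delta_i=\{\emptyset\}$. Otherwise let $B_i$ be the face given by Proposition~\ref{prop:core}. We may assume that $B_i\neq\emptyset$, since enlarging a face can only shrink its link and the set of opponents escaping it. For $o$ escaping $B_i$, put
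$$E_i(o)=N(o)\cap\link_{\Delta_i}(B_i).$$
The sets $B_i$ are distinct, so the process stops, and then every non-empty set $F$ of supporters includes some $B_i$. For the least such $i$ we have $F\in\Delta_i$, whence $F\setminus B_i\subseteq\link_{\Delta_i}(B_i)$. So $N(o)\cap F\subseteq E_i(o)$ whenever $o$ escapes $B_i$. We have an $(m,n)$-schedule, and Proposition~\ref{prop:schedule} applies.
\end{proof}

\section{Necessity}\label{sec:nec}

In this section, we show that forests prevent reduction, and that the exponent in Proposition~\ref{prop:many} is optimal. All questions are binary, and $R$ is a uniformly random situation. The lower bounds therefore hold for every $\delta\le1/2$ and need no attacker.

\begin{prop}\label{prop:nec}
Let $k=2^\ell$ with $\ell\ge1$, and consider any trust order.
\begin{enumerate}
\item If it contains a $(k,k)$-forest, then some dossier over it of width $1$, with at most one piece per source, has no $(\delta,1/5)$-reduction with at most $k/2$ pieces.
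\item If it contains a $(k,1)$-forest, the same holds with at most $\ell$ pieces per source.
\item If it contains a $(k,0)$-forest, then some dossier over it without premises has no durable $(\delta,\varepsilon)$-reduction with fewer than $k$ pieces.
\end{enumerate}
\end{prop}
\begin{proof}
For (1) and (2), take $k$ disjoint groups of $\ell$ questions. Each centre $a_i$ states ${-}\phi$ unconditionally. For each question in group $i$, there is a supporter from a source in $Z_i$ whose only premise is the positive answer to that question. In (1) we use $\ell$ different sources of $Z_i$, and in (2) its only source. The dossier accepts $\phi$ exactly when every group has a positive answer.

The verdict of a subset with at most $k/2$ pieces is independent of some $k/2$ groups. Let $\gamma=(1-1/k)^{k/2}$, so that $1/2\le\gamma\le e^{-1/2}$. With probability $\gamma$, each of the other $k/2$ groups has a positive answer. Given any such outcome on those groups, the verdict of the subset is fixed, whereas the full dossier accepts $\phi$ with probability $\gamma$. So they disagree with probability at least $\gamma(1-\gamma)>1/5$.

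For (3), let each centre state $\phi$ unconditionally. If the piece of $a_i$ is discarded, add a new source stating ${-}\phi$, placed below exactly those sources that are at least as trusted as $a_i$. Only the piece of $a_i$ defeats the new opponent. So the two extended dossiers disagree in every situation.
\end{proof}

The argument for (1) and (2) applies to any procedure whose output depends on at most $k/2$ questions. Rewriting the evidence into boundedly many new pieces of bounded width is therefore no better than selecting from it.

The next result shows that trust can multiply the effective number of premises by $\nu+1$.

\begin{prop}\label{prop:tight}
Let $\nu\ge0$ and $W=W_\nu$. Among the dossiers of width $w$ over trust orders without a $(\nu+1,1)$-forest:
\begin{enumerate}
\item for each $\varepsilon\le16^{-W}$, there is one whose $(\delta,\varepsilon)$-reductions all have at least $\bigl(\frac1W\ln\frac1\varepsilon\bigr)^W$ pieces;
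\item there is one whose $(\delta,1/4)$-reductions all have at least $2^W/(6(W+2))$ pieces.
\end{enumerate}
\end{prop}
\begin{proof}
Let $g=W/w$. Take $g$ disjoint groups of questions, numbered from $0$, and for each group $l$ a family $\mathcal T_l$ of records of size $w$ on that group. We define a dossier $\Gamma$ as follows.

If $\nu\le1$, a single source supplies the pieces with conclusion $\phi$ and premise sets in $\mathcal T_0$.

If $\nu\ge2$, take a source $b_{l,T}$ for each $1\le l\le\nu$ and $T\in\mathcal T_l$, and a source $a_\tau$ for each $\tau=(T_1,\dots,T_\nu)\in\mathcal T_1\times\dots\times\mathcal T_\nu$. The only strict comparisons are
$$a_\tau\lhd b_{l,T}\quad\text{for }T\ne T_l.$$
The pieces are $b_{l,T}::(T/\phi)$ and $a_\tau::(T_0/{-}\phi)$ for all $T_0\in\mathcal T_0$. This order has no $(\nu+1,1)$-forest. Indeed, two of its leaves would have the same index $l$. Every $a_\tau$ lies below one of these two, which leaves no room for a third centre.

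(1) Let each group have $n=\lceil\log_2(1/\varepsilon)/g\rceil-1$ questions, and let $\mathcal T_l$ consist of all sets of $w$ positive answers in group $l$. Each situation has probability $2^{-gn}>\varepsilon$, so a reduction must agree with $\Gamma$ everywhere.

It must contain each supporter, as is seen in the situation whose positive answers are exactly the premises of that supporter. For $\nu\ge2$, it must then contain each opponent $a_\tau::(T_0/{-}\phi)$. This is the only undefeated active opponent in the situation whose positive answers form $T_0\cup\dots\cup T_\nu$. So there are at least $\binom nw^g\ge(n/w)^W$ pieces. Finally, $\varepsilon\le16^{-W}$ gives $n\ge\frac34\log_2(1/\varepsilon)/g\ge\ln(1/\varepsilon)/g\ge w$.

(2) Let each group have $w$ questions, and let $\mathcal T_l$ consist of all $2^w$ ways to answer them. There are $2^W$ situations, and $|\Gamma|\le2^{W+1}$. For every set $X$ of situations, some subset of $\Gamma$ accepts $\phi$ exactly in $X$. For $\nu\le1$, keep the supporters corresponding to $X$. For $\nu\ge2$, keep all supporters, and the opponents with $T_0\cup\dots\cup T_\nu\notin X$.

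At most $2^{(W+2)s}$ subsets of $\Gamma$ have at most $s$ pieces. By Hoeffding's inequality, each of them has error at most $1/4$ for at most a fraction $\exp(-2^W/8)$ of the sets $X$. If $s$ pieces always suffice, then $(W+2)s\ln2\ge2^W/8$, and the bound follows.
\end{proof}

We can now put the two directions together. Say that a family of dossiers is \emph{reducible} if, for all $w$, $\delta$ and $\varepsilon$, there is an $s$ such that each member of width at most $w$ has a $(\delta,\varepsilon)$-reduction with at most $s$ pieces. It is \emph{durably reducible} if the reductions can be taken durable. The members of a family may use arbitrary finite sets of questions.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be any class of trust orders, and let $c\ge1$.
\begin{enumerate}
\item The dossiers over $\mathcal C$ with at most $c$ pieces per source are reducible if and only if, for some $k$, no member of $\mathcal C$ contains a $(k,k)$-forest.
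\item The dossiers over $\mathcal C$ are reducible if and only if, for some $k$, no member of $\mathcal C$ contains a $(k,1)$-forest.
\item The dossiers over $\mathcal C$ are durably reducible if and only if, for some $k$, no member of $\mathcal C$ contains a $(k,0)$-forest.
\end{enumerate}
When the condition holds, $s$ can be taken polynomial in $\log(1/\varepsilon)$, the other parameters being fixed. When it fails, no $s$ exists even for $w=1$, $\delta=1/2$ and $\varepsilon=1/5$.

For the class of all trust orders without a $(\nu+1,1)$-forest, and fixed $w$ and $\delta$, the least $s$ in (2) is $\Theta(\log^{W_\nu}(1/\varepsilon))$ as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
Sufficiency and the upper bounds are Propositions~\ref{prop:few}, \ref{prop:many} and~\ref{prop:durable}, respectively. If a condition fails, then the corresponding part of Proposition~\ref{prop:nec} applies for arbitrarily large $k$. The last assertion follows from Propositions~\ref{prop:many} and~\ref{prop:tight}(1).
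\end{proof}

\section{Concrete Trust Relations in Cyber-Attack Attribution}\label{sec:case}

In this section, we apply Theorem~\ref{thm:main} to four ways in which an analyst might compare sources. They also show that its three conditions are different.

\paragraph{A few strict rankings.} Suppose that the sources belong to $d$ agencies, and that those of each agency are strictly ranked. There is no $(d+1,0)$-forest. So the evidence can be reduced while the investigation is still open.

\paragraph{Grades and score intervals.} Suppose that each source has an interval of reliability scores, and that $a\lhd b$ when the interval of $a$ lies entirely below that of $b$. This covers a scale of grades on which sources with the same grade may disagree. The sets $\{a:a\lhd b\}$ are nested, so there is no $(2,1)$-forest, and $O(\log^w(1/\varepsilon))$ pieces suffice. Antichains can be arbitrarily large, so there is no such bound for durable reductions.

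The power grid case study of~\cite{rskv} also has this nesting property, if for each subject we take the least order satisfying the stated comparisons. The same bound thus applies however many further pieces of width at most $w$ its sources supply. The constants are too large to shorten the small dossier given there.

\paragraph{Chains of command.} Suppose that a source is overruled only by its superiors, and has at most $h$ of them. There is no $(h+1,h+1)$-forest, so the evidence is reducible if each source files boundedly many pieces. But $k$ unrelated teams, each consisting of an investigator and a supervisor, form a $(k,1)$-forest. Reducibility is lost once each supervisor may file $\log_2k$ pieces.

\paragraph{Two criteria.} Suppose that each source has two scores, say for competence and for impartiality, and that $a\lhd b$ when $b$ is better on both. The scores
$$\bigl(i(k+1)+l,\ -i(k+1)+l\bigr),\qquad 1\le i\le k,\quad 0\le l\le k,$$
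give $k$ mutually incomparable chains of $k+1$ sources, and hence a $(k,k)$-forest. For this way of assigning trust no bound exists, even with one piece per source and one premise per piece.

\section{Related Work}\label{sec:related}

In this section, we compare the results with earlier work and indicate the origin of the techniques.

\emph{Logics of evidence.} Filtering forensic evidence by trust was proposed in~\cite{kcv} and in~\cite{rskv}, from which we take the form of the evidence and the acceptance rule. These works study how conclusions are derived, and do not bound the evidence that must be retained. The acceptance rule is close to team defeat in defeasible logic, for which Antoniou, Billington, Governatori and Maher~\cite{abgm} give transformations that preserve conclusions exactly. Their purpose is to eliminate features of the language rather than to bound the number of rules.

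\emph{Compression of decision lists.} Decision lists are due to Rivest~\cite{riv}. For the uniform distribution, Gopalan, Meka and Reingold~\cite{gmr} approximated disjunctive normal forms of width $w$ with $(w\log(1/\varepsilon))^{O(w)}$ terms, and Lovett and Zhang~\cite{lz} obtained $(1/\varepsilon)^{O(w)}$. The closest result to ours is that of Lovett, Wu and Zhang~\cite{lwz}: every decision list of width $w$ is $\varepsilon$-approximated by a sublist of size $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$. This settles the case of linear trust and uniform premises. To our knowledge, the question had not been studied for partial orders, where Proposition~\ref{prop:nec} shows that compression can fail altogether.

Our proof of Proposition~\ref{prop:list} follows the idea of~\cite{lwz} of counting the rules that remain useful after a random partial assignment. In place of their use of hypercontractivity, it extends an inequality for monotone systems due to Birnbaum, Esary and Marshall~\cite{bem}. For uniform premises without an attacker, Lemma~2.7 of~\cite{lwz} could be used instead, at the cost of a constant factor in the exponent. The threshold and counting examples in Proposition~\ref{prop:tight} also come from~\cite{lwz}; what we add is the order that combines $\nu+1$ of them. The function in Proposition~\ref{prop:nec} is the dual of the tribes function of Ben-Or and Linial~\cite{bl}.

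\emph{Forbidden patterns in set systems.} The exchange argument in Step~1 of Proposition~\ref{prop:core} is modelled on the one with which Chen, Cheng and Tang~\cite{cct} bounded the recursive teaching dimension. Ding, Seymour and Winkler~\cite{dsw} obtain small transversals of hypergraphs from forbidden patterns. A small transversal does not suffice here, because the chosen set has to be a face of an arbitrary complex. The size of the largest $(k,1)$-forest of pieces is the non-redundancy of the defeat relation, a parameter that Brakensiek and Guruswami~\cite{bg} relate to the sparsification of constraint problems. Their sparsifiers preserve the approximate number of satisfied constraints, whereas our reductions preserve a verdict.

\section{Concluding Remarks and Future Work}\label{sec:conc}

For evidence with boundedly many noisy premises, we classified the classes of trust orders that allow a reduction to bounded size, in three settings. Several questions remain. The bound in Proposition~\ref{prop:few} is doubly exponential in $ck$, and we do not know its true order of growth. It would be interesting to find the exponent of $\log(1/\varepsilon)$ for each individual class of orders, beyond the worst case for a given $\nu$. Finally, our verdicts are evaluated in the structure generated by the evidence, or by an extension of it. The calculus of~\cite{rskv} describes what holds in all structures satisfying a set of assertions, and we have not treated reductions that preserve derivability in that calculus.

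\appendix
\section{The Deferred Proof of Section~\ref{sec:suff}}\label{app}

We may assume that each question has at most $1/\delta$ answers, since otherwise no record is $\delta$-noisy. For $0<\eta\le\delta$, let $R_\eta$ be the random record that treats the questions independently, contains each answer with probability exactly $\eta$, and leaves a question unanswered with the remaining probability. Observe that the restriction of a $\delta$-noisy record to some of the questions is $\delta$-noisy, also after conditioning on the outcome of the other questions.

\begin{prop}\label{prop:power}
Let $0<\eta\le\delta$, and let $\kappa\ge1$ satisfy $(1-\eta)^\kappa=1-\delta$. For every family $\mathcal F$ of records and every $\delta$-noisy $R$,
$$\Pr[R\text{ includes no member of }\mathcal F]\le\Pr[R_\eta\text{ includes no member of }\mathcal F]^\kappa.$$
\end{prop}
\begin{proof}
We use induction on the number of questions. With no questions, both sides are $0$ or both are $1$.

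Otherwise, fix a question and let $\alpha$ range over its answers. Let $\mathcal F_0$ consist of the members of $\mathcal F$ that do not answer it, and put $\mathcal F_\alpha=\mathcal F_0\cup\{T\setminus\{\alpha\}:\alpha\in T\in\mathcal F\}$. Let $v_0$ and $v_\alpha$ be the probabilities that $R_\eta$ includes no member of $\mathcal F_0$ and of $\mathcal F_\alpha$, respectively. Then $v_\alpha\le v_0$. Conditioning on the outcome of the fixed question and using the induction hypothesis, the left side is at most
$$v_0^\kappa-\sum_\alpha\Pr[\alpha\in R]\,(v_0^\kappa-v_\alpha^\kappa)\le v_0^\kappa-\delta\sum_\alpha(v_0^\kappa-v_\alpha^\kappa).$$
The right side equals $\bigl(v_0-\eta\sum_\alpha(v_0-v_\alpha)\bigr)^\kappa$. If $v_0=0$, we are done. Otherwise put $y_\alpha=v_\alpha/v_0$ and $f(z)=1-(1-z)^\kappa$. It remains to show that
$$f\Bigl(\sum_\alpha\eta(1-y_\alpha)\Bigr)\le\sum_\alpha\delta(1-y_\alpha^\kappa).$$
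The function $f$ is concave on $[0,1]$ and $f(0)=0$, so it is subadditive. Hence it suffices to prove $f(\eta(1-y))\le\delta(1-y^\kappa)$ for $y\in[0,1]$. With $z=1-\eta$, this reads
$$y^\kappa+z^\kappa\le(yz)^\kappa+(y+z-yz)^\kappa.$$
This holds by convexity of the $\kappa$th power, because $y$ and $z$ lie between $yz$ and $y+z-yz$, and the two pairs have the same sum.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:list}:}
Put
$$b=\frac2\delta\Bigl(W\ln\frac2\delta+\ln\frac1\varepsilon\Bigr),\qquad \eta=\frac W{W+b},\qquad\theta=(1-\eta)^b.$$
Then $\eta\le\delta$. Let $\kappa$ be as in Proposition~\ref{prop:power}. For each $i$, let
$$\mathcal F_i=\{T_j\setminus T_i : j<i\text{ and }T_i\cup T_j\text{ is a record}\},$$
and let $u_i$ be the probability that $R_\eta$ includes no member of $\mathcal F_i$. These members concern only questions that $T_i$ does not answer. So $T_i$ is the first entry included in $R_\eta$ with probability exactly $\eta^{|T_i|}u_i$. These events are disjoint, and therefore
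\begin{equation}\label{eq:sum}
\sum_iu_i\le\eta^{-W}.
\end{equation}

Let $J=\{i:u_i\ge\theta\}$. Since $\theta\ge e^{-W}$ and $b/W\ge4\ln4$, inequality~(\ref{eq:sum}) gives
$$|J|\le\eta^{-W}\theta^{-1}\le\Bigl(e\Bigl(1+\frac bW\Bigr)\Bigr)^W\le\Bigl(\frac{7b}{2W}\Bigr)^W=M(W,\delta,\varepsilon).$$

Now let $R$ be $\delta$-noisy. If $T_i$ is the first entry included in some situation $x\supseteq R$, then $R$ includes no member of $\mathcal F_i$. By Proposition~\ref{prop:power} and~(\ref{eq:sum}), the probability that this happens for some $i\notin J$ is at most
$$\sum_{i\notin J}u_i^\kappa\le\theta^{\kappa-1}\eta^{-W}=(1-\delta)^b\,\eta^{-W}(1-\eta)^{-b}.$$
The function $z^{-W}(1-z)^{-b}$ attains its minimum on $(0,1)$ at $z=\eta$. So we may replace $\eta$ in the last expression by $1-\sqrt{1-\delta}$, which is at least $\delta/2$. The probability is thus at most
$$\Bigl(\frac2\delta\Bigr)^W(1-\delta)^{b/2}\le\Bigl(\frac2\delta\Bigr)^We^{-\delta b/2}=\varepsilon.$$
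\hfill QED

\end{document}
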